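\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Sample Complexity of a Credal Set,\\ up to Doubly Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Credal learning theory studies prediction when the data come from an unknown member of a known convex set of distributions. Its bounds for a finite class $\cH$ grow like $\log|\cH|$, and the best general upper and lower bounds for convex models can differ by a factor of that order. We introduce a local covering complexity, defined through divergences between single observations. For every dominated credal set and every bounded loss, it determines the optimal sample size for proper learning, up to factors $\log\log|\cH|$ in sample size and accuracy and an additive confidence term. The factor in the sample size is optimal. We treat realizable and agnostic problems, and extend the result to infinite classes that admit finite covers. The method also gives a rate with no superfluous logarithms in terms of the dimension of the set of risk functions.
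\end{abstract}

\section{Introduction}\label{sec:intro}

A learning problem consists of a space $\cZ=\mathcal X\times\mathcal Y$ of examples, a class $\cH$ of hypotheses, and a loss $l:\cZ\times\cH\to[0,1]$. Under a distribution $P$, the risk of $h$ is $L_P(h)=\E_P[l(z,h)]$, and the best risk in the class is $L^\star_P=\inf_h L_P(h)$. From $n$ independent examples, a learner must return $\hat h\in\cH$ whose \emph{excess risk} $L_P(\hat h)-L_P^\star$ is at most $\epsilon$ with probability at least $1-\delta$.

Earlier data often say something about $P$. Caprio, Sultana, Elia and Cuzzolin \cite{clt} express such knowledge by a \emph{credal set}, a convex set $\cP$ of distributions known to contain $P$. For a finite class, their bounds replace $\log|\cH|$ by the logarithm of the number of hypotheses that are bad for some extreme point of $\cP$. This leaves open how many examples a given credal set requires. The most general answer we know is that of Chen et al.\ \cite{chen}, whose upper and lower bounds can be a factor of order $\log|\cH|$ apart.

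\textbf{Contributions.} Let $n(\epsilon,\delta)$ be the optimal sample size for $\cP$ and $\cH$, and let $\Lambda$ be the least positive integer with $2^\Lambda\ge\log|\cH|$. (1) We define a local covering complexity $m(\epsilon,\delta)$ and prove that, for every dominated credal set,
\begin{equation}\label{eq:intro}
\frac14\,m(\epsilon,\delta)\ \le\ n(\epsilon,\delta)\ \le\ 20\Lambda\, m\Big(\frac{\epsilon}{6\Lambda},\delta\Big)+O\Big(\frac{\log(\Lambda/\delta)}{\epsilon^2}\Big).
\end{equation}
The last term becomes $O(\log(\Lambda/\delta)/\epsilon)$ under realizability, and a version at constant confidence has no such term. (2) We show that the factor $\Lambda$ in front of $m$ is optimal, and that the accuracy $\epsilon/(6\Lambda)$ cannot be replaced by a constant multiple of $\epsilon$. (3) We extend the bounds to infinite classes. In particular, $\log|\cH|$ in the classical rates can be replaced by the affine dimension of $\{L_P:P\in\cP\}$.

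\textbf{Paper outline.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:covers} defines the complexity, Section~\ref{sec:bounds} states the bounds, and Section~\ref{sec:conclusions} discusses their limits. The bounds are proved in Appendix~\ref{app:proofs}, and Appendix~\ref{app:examples} contains the sharpness examples.

\section{Related Work}\label{sec:related}

The bounds of \cite{clt} concern empirical risk minimization (ERM) with the zero-one loss. Venkatesh et al.\ \cite{structured} refine the penalty paid when the test distribution differs from the training distribution, and keep the statistical term of \cite{clt}. That term is our subject. Optimal algorithms for distribution-free classification \cite{hanneke,mqz} do not use knowledge of $\cP$.

Learning under a known family of distributions goes back to Benedek and Itai \cite{bi}. Their conjectured characterization by metric entropy was refuted in \cite{dkrz}; see \cite{marginal} for later developments. Lechner and Ben-David \cite{lechner} rule out characterizations by a broad kind of combinatorial dimension. For density estimation, local entropy governs the rate \cite{lecam,birge}, with exact results for bounded convex classes \cite{neykov}. We borrow the idea of localization from that theory. Its bounds can be very loose for prediction, which may be much easier than estimating $P$. For mixtures of finitely many sources, Mansour et al.\ \cite{mansour} bound the excess risk in terms of the number of sources, and Compton et al.\ \cite{compton} obtain the optimal Hellinger estimation rate.

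The closest work is the theory of the decision-estimation coefficient (DEC) \cite{dec,adversarial,chen}. Chen et al.\ \cite{chen} introduce the fractional covering number $N$ used below; related quantities appear in \cite{bns,hw}. For a convex model they show, under regularity conditions and up to logarithmic factors and changes in accuracy, that
\begin{equation}\label{eq:dec}
\max\{T^{\rm DEC},\ (\log N)/C_{\KL}\}\ \lesssim\ n\ \lesssim\ T^{\rm DEC}\cdot\log N .
\end{equation}
Here $T^{\rm DEC}$ is the sample size implied by the DEC, $C_{\KL}$ is the Kullback--Leibler (KL) radius of the model, and $N$ can be as large as $|\cH|$. Their theory also covers interactive problems, which we do not treat.

Our lower bound is a localized form of their Fano-type argument. Our main contribution is the upper bound showing that it is nearly attained. The proof uses the information chain rule for a near-optimal decision, as in Russo and Van Roy \cite{rvr,satisficing}, together with minimax duality, as in \cite{ls,adversarial}. The step that is new, to our knowledge, is to use these tools to turn a fractional cover into a smaller one, and then to iterate.

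\section{Local Covers of a Credal Set}\label{sec:covers}

Throughout, $\cP$ is a convex set of distributions on $\cZ$, dominated by a $\sigma$-finite measure $\nu$. This includes all credal sets on a countable space, convex hulls of finitely many likelihoods, and the contour models of \cite{clt}.\footnote{For a finite class and the zero-one loss, any credal set becomes dominated once each example is replaced by its loss vector in $\{0,1\}^{\cH}$. Our upper bounds then apply to the image credal set.} Logarithms are natural. Unless stated otherwise, $0<\epsilon\le1$, $0<\delta\le1/16$, and $\beta=\log(1/\delta)$. An infinite $\cH$ carries a $\sigma$-algebra for which singletons and all $L_P$ are measurable. We write $\Delta(\cH)$ for the distributions on $\cH$.

\subsection{Optimal Sample Size}

For $\tau\ge0$, put
\[
G_P(\epsilon)=\{h\in\cH: L_P(h)\le L_P^\star+\epsilon\},\qquad \cP_\tau=\{P\in\cP:L_P^\star\le\tau\}.
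\]
Thus $\cP_0$ is the realizable part of $\cP$, and $\cP_1=\cP$. The sets $\cP_\tau$ need not be convex. Let $n_\tau(\epsilon,\delta)$ be the least $n\ge1$ for which some randomized learner with values in $\cH$ satisfies
\[
\PP_{S\sim P^n}[\hat h\in G_P(\epsilon)]\ge1-\delta\qquad\text{for all }P\in\cP_\tau .
\]

\subsection{Local Covering Complexity}

The \emph{fractional covering number} \cite{chen} of a set $\cC\subseteq\cP$ is
\[
N(\cC,\epsilon)=\inf_{q\in\Delta(\cH)}\ \sup_{P\in\cC}\ \frac1{q(G_P(\epsilon))},\qquad N(\emptyset,\epsilon)=1 .
\]
For finite $\cH$ it is at most $|\cH|$, and the infimum is attained by some $q$, which we call an optimal cover. We apply it to the neighborhoods
\[
\cB(Q;r,\gamma)=\{P:\ \KL(\tilde P\|Q)\le r\text{ and }\KL(\tilde P\|P)\le\gamma\text{ for some distribution }\tilde P\}.
\]
For $\gamma=0$ this is a KL ball around $Q$. The second radius accounts for the confidence level, as in Hoeffding's trade-off between error exponents \cite{hoeffding}.

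\begin{definition}\label{def:m}
The \emph{local covering complexity} $m_\tau(\epsilon,\delta)$ is the least integer $m\ge1$ such that
\[
\log N\big(\cP_\tau\cap\cB(Q;R/m,\beta/m),\ \epsilon\big)\le R
\]
for every distribution $Q$ on $\cZ$ and every $R\ge\beta$.
\end{definition}

We set $n_\tau$ or $m_\tau$ to $\infty$ when no such integer exists, and drop the subscript when $\tau\ge1$. The complexity is nondecreasing in $\tau$ and nonincreasing in $\epsilon$. Its definition involves no learners and no product measures.

\textbf{Two examples.} If one hypothesis lies in $G_P(\epsilon)$ for all $P\in\cP$, then $m(\epsilon,\delta)=1$, however large $\cH$ is. At the other extreme, $m(\epsilon,\delta)\le\lceil32\log|\cH|/\epsilon^2\rceil$ whenever $2\le|\cH|<\infty$. Indeed, only $R<\log|\cH|$ needs checking. By Pinsker's inequality, any two members of the neighborhood are then within total variation distance $\epsilon/2$, so a hypothesis that is optimal for one of them serves all of them.

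\section{Sample Size Bounds for a Credal Set}\label{sec:bounds}

For an integer $K\ge0$, which counts the rounds of our learner, write $\epsilon_K=\epsilon/(3K+3)$. The learner uses $\cP$ and is not ERM. This is necessary: a singleton credal set requires no data, while ERM may still need order $\log|\cH|$ examples.

\subsection{Finite Class, Realizable Case}

\begin{theorem}\label{thm:real}
Let $\cH$ be finite and $K\ge0$. If
\[
n\ \ge\ 20K\,m_\epsilon(\epsilon_K,\delta)+\frac{32}{\epsilon}\Big(\frac{\log|\cH|}{2^K}+5\log\frac{K+1}{\delta}\Big),
\]
then some learner using $n$ examples satisfies $\PP[L_P(\hat h)\le\epsilon]\ge1-\delta$ for every $P\in\cP_0$. Conversely, every learner with excess risk $\epsilon_K$ and confidence $1-\delta$ on $\cP_\epsilon$ needs at least $m_\epsilon(\epsilon_K,\delta)/4$ examples.
\end{theorem}

Theorem 4.1 of \cite{clt} asks for $(\log|B|+\beta)/\epsilon$ examples, where $B$ consists of the hypotheses with risk above $\epsilon$ somewhere in $\cP$. If $B\ne\cH$, any hypothesis outside $B$ solves the problem without data. So whenever data are needed, that bound equals the classical $(\log|\cH|+\beta)/\epsilon$. Theorem~\ref{thm:real} recovers it, up to a constant, at $K=0$. Each further round halves $\log|\cH|$.

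\subsection{Finite Class, Agnostic Case}

Our main result covers all noise levels.

\begin{theorem}\label{thm:main}
Let $\cH$ be finite. For all $\tau\ge0$ and all integers $K\ge0$,
\[
\frac{m_\tau(\epsilon,\delta)}4\le n_\tau(\epsilon,\delta)\le 20K\,m_{\tau+\epsilon}(\epsilon_K,\delta)+\bigg\lceil32\,\frac{\tau+\epsilon}{\epsilon^2}\Big(\frac{\log N(\cP_\tau,\epsilon_K)}{2^K}+5\log\frac{K+1}\delta\Big)\bigg\rceil .
\]
\end{theorem}

With $\tau=1$, the choice $K=0$ recovers the agnostic rate of \cite[Corollary 4.7]{clt}, and $K=\Lambda$ gives \eqref{eq:intro}. Since $m\le4n$, every valid sample size bound for a proper learner also bounds $m$. Hence \eqref{eq:intro} matches every such bound on every credal set, up to the factors $\Lambda$ and the confidence term.

The learner maintains a distribution on $\cH$ that gives mass at least $e^{-R}$ to good hypotheses. A good hypothesis $J$ drawn from it carries at most $R$ nats about $P$. Among $10m$ examples, some example therefore adds little information about $J$. By convexity, the posterior mean of $P$ given $J$ and the earlier examples is again in $\cP$, and it often lies in one of the neighborhoods of Definition~\ref{def:m}. The cover of that neighborhood replaces $R$ by $R/2$, at a small cost in accuracy. After $K$ halvings, the learner draws a list of hypotheses and runs ERM on the list.

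At constant confidence the last step can be replaced, which removes the additive term. Let $m^\circ(\epsilon)$ be the least integer $m\ge1$ such that $N(\cP\cap\cB(Q;1/m,1/m),\epsilon)\le8/7$ for all $Q$. This is an analogue of the quantile DEC of \cite{chen}.

\begin{corollary}\label{cor:const}
Let $\cH$ be finite and $\bar m(\epsilon)=\max\{m(\epsilon,1/16),m^\circ(\epsilon)\}$. Then
\[
n(\epsilon,1/16)\ge\bar m(\epsilon)/512\qquad\text{and}\qquad n(64\Lambda\epsilon,1/3)\le200\Lambda\,\bar m(\epsilon).
\]
\end{corollary}

The doubly logarithmic losses in Theorem~\ref{thm:main} cannot be removed.

\begin{proposition}\label{prop:sharp}
For every integer $s\ge2$ there are credal sets on finite spaces and classes of binary classifiers, with the zero-one loss, such that:
\begin{enumerate}
\item[(a)] $|\cH|=2^s+1$ and $m(\epsilon,\delta)\le\lceil256\log(1/\delta)\rceil$ for all $\epsilon,\delta$, but $n_0(\epsilon,1/16)>\log_2s$ for all $\epsilon<1/32$;
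\item[(b)] $\log_2|\cH|=2^{s+1}-1$ and $m(\epsilon,\delta)\le\lceil256/\epsilon^2\rceil$ for all $\epsilon,\delta$, but $n(\epsilon,1/16)>s^2/(256\epsilon^2)$ along a sequence $\epsilon\to0$.
\end{enumerate}
\end{proposition}

In (a), fix $\epsilon<1/32$ and $\delta=1/16$. Theorems~\ref{thm:real} and~\ref{thm:main} give $O(\log s)$ examples, which is the correct order. So the factor $\Lambda$ in front of $m$ is optimal. In the same example $N(\cP,\epsilon)\ge2^s$, so the upper bounds of \cite{clt} and \eqref{eq:dec} have order at least $s$, which is exponentially larger. Part (b) shows that the accuracy in \eqref{eq:intro} must be divided by a factor of order at least $\sqrt\Lambda$.

\subsection{Infinite Class}

For infinite classes, \cite[Theorem 4.9]{clt} bounds the excess risk using the largest Rademacher complexity of an extreme point of $\cP$. That statement fails as written, because an expectation under $P^n$ is not linear in $P$. Take all distributions on $\{1,\dots,2n\}\times\{0,1\}$ and all classifiers. The extreme points are point masses, with Rademacher complexity at most $1/(2\sqrt n)$. Yet if $x$ is uniform and the labels come from a random classifier, every learner has expected excess risk at least $1/4$. We give two bounds that can be used in its place.

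\begin{theorem}\label{thm:inf}
For any class $\cH$, $n_\tau(\epsilon,\delta)\ge m_\tau(\epsilon,\delta)/4$. Let $K\ge0$ and $\eta=\epsilon_K/8$. If some finite subset of $\cH$ meets $G_P(\eta)$ for every $P\in\cP$, then
\[
n_\tau(\epsilon,\delta)\le40K\,m_{\tau+\epsilon}(\eta,\delta)+\bigg\lceil128\,\frac{\tau+\epsilon}{\epsilon^2}\Big(\frac{\log(2N(\cP,\eta))}{2^K}+10\log\frac{K+1}\delta\Big)\bigg\rceil .
\]
\end{theorem}

The size of the finite subset does not enter the bound, and $\log\log N(\cP,\eta)$ now plays the role of $\Lambda$. When local covers grow slowly enough, rounds of unequal length remove this loss altogether.

\begin{theorem}\label{thm:rank}
Let $\cH$ be any class, and suppose that the affine hull of $\{L_P:P\in\cP\}\subseteq\mathbb R^{\cH}$ has finite dimension $d$. Then, for a universal constant $C$,
\[
n_\tau(\epsilon,\delta)\le C\,\frac{\tau+\epsilon}{\epsilon^2}\Big(d+\log\frac1\delta\Big).
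\]
\end{theorem}

The excess risk on $\cP_\tau$ is thus of order $\sqrt{\tau(d+\beta)/n}+(d+\beta)/n$. If $\cP$ is the convex hull of $M$ distributions, then $d\le M-1$ for every class. The bound with $M$ in place of $d$ also follows from the Hellinger estimator of \cite{compton}. Theorem~\ref{thm:rank} counts only the directions of $\cP$ that affect risks, so $\cP$ itself may be infinite-dimensional.

\section{Conclusions}\label{sec:conclusions}

For a convex set of distributions, a localized Fano bound describes the optimal sample size up to doubly logarithmic factors. It therefore measures how much data a given credal set saves.

\textbf{Limitations.} (i) The learner comes from a minimax theorem, and we make no claim about its running time. (ii) Optimality is among learners with values in $\cH$, for dominated credal sets. (iii) The converse in Theorem~\ref{thm:real} concerns $\cP_\epsilon$ rather than $\cP_0$. (iv) The additive confidence term need not be necessary for every credal set, and Corollary~\ref{cor:const} removes it only at constant confidence. (v) The upper bound of Theorem~\ref{thm:inf} says nothing when $N(\cP,\eta)=\infty$.

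\textbf{Future work.} The best factor in the accuracy in \eqref{eq:intro} lies between $\sqrt\Lambda$ and $\Lambda$, and we do not know its order. It is also open whether repeated halving narrows the gap in \eqref{eq:dec} for interactive problems.

\appendix

\section{Proofs}\label{app:proofs}

We use the chain rule, joint convexity and data processing for KL divergence. Data processing gives, for any event $E$,
\begin{equation}\label{eq:fano}
W(E)\log\frac1{W'(E)}\le\KL(W\|W')+\log2 .
\end{equation}
We also use $d_{TV}^2\le\KL/2$ and $d_H^2\le\KL$, where $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. By the triangle inequality,
\begin{equation}\label{eq:hell}
d_H(P,P')\le4\sqrt r\qquad\text{if }P,P'\in\cB(Q;r,\gamma)\text{ and }\gamma\le r .
\end{equation}
The minimax theorem we need \cite{fan} is the following. If $X$ is a compact convex subset of a Hausdorff topological vector space, $Y$ is convex, and $f:X\times Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\max_x\inf_yf=\inf_y\max_xf$.

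In the next three lemmas $\cH$ is finite.

\begin{lemma}[One round]\label{lem:round}
Let $\tau,a,R,R'\ge0$, let $\eta,r,\gamma,b>0$, let $u,\theta\in(0,1)$, and let $n\ge(R/r+b/\gamma)/\theta$ be an integer. Suppose that
\[
\log N(\cP_{\tau+a}\cap\cB(Q;r,\gamma),\eta)\le R'\qquad\text{for all }Q .
\]
Put $a'=(a+\eta)/(1-u)$ and $v=(1-\theta)ue^{-R'}$. There is a measurable map $(q,S)\mapsto\hat q$ from $\Delta(\cH)\times\cZ^n$ to $\Delta(\cH)$ such that, whenever $P\in\cP_\tau$ and $q(G_P(a))\ge e^{-R}$,
\[
\PP_{S\sim P^n}\big[\hat q(G_P(a'))\ge v\big]\ge1-e^{-b}.
\]
\end{lemma}

\begin{proof}
Fix $q$. Call $(P,W)$ \emph{admissible} if $P\in\cP_\tau$, $q(G_P(a))\ge e^{-R}$, and $W$ is a distribution on $\cZ^n$ with $\KL(W\|P^n)\le b$. We may assume that admissible pairs exist. Every such $W$ has a density with respect to $\nu^n$, so the conditional laws below exist.

\emph{Step 1: an example that carries little information.} Draw $(P,W)$ from any finitely supported prior on admissible pairs. Given the pair, draw independently $S=(Z_1,\dots,Z_n)\sim W$ and $J\sim q(\cdot\mid G_P(a))$. The mutual information satisfies
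\[
I(J;S)\le I(J;(P,W))\le\E\,\KL\big(q(\cdot\mid G_P(a))\,\|\,q\big)\le R .
\]
Write $S_{<t}=(Z_1,\dots,Z_{t-1})$. Let $Q_t$, $\tilde P_t$ and $W_t$ be the laws of $Z_t$ given $S_{<t}$, given $(J,S_{<t})$, and given $(P,W,S_{<t})$, respectively. Put $\bar P_t=\E[P\mid J,S_{<t}]$. Since $J$ and $S$ are independent given the pair, $\tilde P_t=\E[W_t\mid J,S_{<t}]$. The chain rule and joint convexity give
\[
\sum_{t=1}^n\E\,\KL(\tilde P_t\|Q_t)=I(J;S)\le R,\qquad
\sum_{t=1}^n\E\,\KL(\tilde P_t\|\bar P_t)\le\sum_{t=1}^n\E\,\KL(W_t\|P)\le b .
\]
By Markov's inequality, there is a fixed $t$ for which the event
\[
F=\{\KL(\tilde P_t\|Q_t)\le r\ \text{ and }\ \KL(\tilde P_t\|\bar P_t)\le\gamma\}
\]
has probability at least $1-(R/r+b/\gamma)/n\ge1-\theta$. This event is determined by $(J,S_{<t})$.

\emph{Step 2: a rule for this prior.} By convexity, $\bar P_t\in\cP$. Since risk is linear in the distribution,
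\begin{equation}\label{eq:linear}
L^\star_{\bar P_t}\le L_{\bar P_t}(J)=\E[L_P(J)\mid J,S_{<t}]\le\E[L_P^\star\mid J,S_{<t}]+a\le\tau+a .
\end{equation}
So on $F$ we have $\bar P_t\in\cP_{\tau+a}\cap\cB(Q_t;r,\gamma)$. This set depends on $S_{<t}$ but not on $J$. For a given value of $S_{<t}$, let $p$ be an optimal cover of it at accuracy $\eta$. Then $p(G_{\bar P_t}(\eta))\ge e^{-R'}$ on $F$.

If $g\in G_{\bar P_t}(\eta)$, then \eqref{eq:linear} gives $\E[L_P(g)-L_P^\star\mid J,S_{<t}]\le a+\eta$. Excess risk is nonnegative, so Markov's inequality yields $\PP[g\in G_P(a')\mid J,S_{<t}]\ge u$. Averaging over $J$ and over $g\sim p$,
\[
\max_{g\in\cH}\PP[g\in G_P(a')\mid S_{<t}]\ \ge\ \sum_gp(g)\,\PP[g\in G_P(a')\mid S_{<t}]\ \ge\ ue^{-R'}\,\PP[F\mid S_{<t}] .
\]
The first maximizer on the left, in a fixed ordering of $\cH$, is a measurable function of $S$. It belongs to $G_P(a')$ with probability at least $v$.

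\emph{Step 3: one rule for all pairs.} The measurable rules $\hat q:\cZ^n\to\Delta(\cH)$, modulo $\nu^n$-null sets, form a convex weak$^*$ compact subset of $L^\infty(\nu^n)^{\cH}$. For each admissible pair, the payoff $\E_{S\sim W}[\hat q(G_P(a'))]$ is affine and weak$^*$ continuous in the rule. By Step 2 and the minimax theorem, one rule has payoff at least $v$ for every admissible pair.

Let $P$ be as in the statement, and let $E=\{S:\hat q(G_P(a'))<v\}$. If $P^n(E)>e^{-b}$, then $(P,P^n(\cdot\mid E))$ is admissible and has payoff less than $v$, a contradiction.

Finally, admissibility depends on $q$ only through the family $\{A\subseteq\cH:q(A)\ge e^{-R}\}$. This family takes finitely many values, each on a Borel subset of $\Delta(\cH)$. Choosing one rule for each value makes the map jointly measurable.
\end{proof}

\begin{lemma}[$K$ rounds]\label{lem:iterate}
Let $K\ge0$, $\eta>0$, $A=\frac32(K+1)\eta$, and
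\[
R=2^{-K}\log N(\cP_\tau,\eta)+2\log\frac{K+1}\delta .
\]
From $20K\,m_{\tau+A}(\eta,\delta)$ examples one can construct $q\in\Delta(\cH)$ such that, for every $P\in\cP_\tau$, $q(G_P(A))\ge e^{-R}$ with probability at least $1-\delta/4$.
\end{lemma}

\begin{proof}
Let $q_0$ be an optimal cover of $\cP_\tau$ at accuracy $\eta$. If $K=0$, take $q=q_0$. Otherwise let $m=m_{\tau+A}(\eta,\delta)$, $R_k=2^{K-k}R$ for $0\le k\le K$, and $a_0=\eta$. For $1\le k\le K$ set
\[
u_k=4Ke^{-R_k/2},\qquad a_k=\frac{a_{k-1}+\eta}{1-u_k}.
\]
With $x=e^{-R/2}\le\delta/(K+1)\le1/32$, we have $\sum_ku_k\le4Kx/(1-x)<1/3$. Hence $\prod_k(1-u_k)\ge2/3$, and $a_k\le A$ for all $k$.

The \emph{level-$k$ map} is the map of Lemma~\ref{lem:round} with $(a,R,R')$ replaced by $(a_{k-1},R_{k-1},R_k/2)$, and
\[
r=\frac{R_k}{2m},\quad\gamma=\frac\beta m,\quad b=\beta,\quad u=u_k,\quad\theta=\frac12,\quad n=10m .
\]
The covering hypothesis holds by Definition~\ref{def:m}, since $R_k/2\ge\beta$. If the input gives mass at least $e^{-R_{k-1}}$ to $G_P(a_{k-1})$, then with probability at least $1-\delta$ the output gives mass at least $2Ke^{-R_k}$ to $G_P(a_k)$.

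To tolerate failures, split the sample into $2K$ blocks of size $10m$. Set $q_{0,i}=q_{k,0}=q_0$ for all $i,k$. For $i=1,\dots,2K$ and each $1\le k\le K$, apply the level-$k$ map to $q_{k-1,i-1}$ and block $i$. Call the output $\hat q_{k,i}$, and put $q_{k,i}=\frac1i\sum_{j\le i}\hat q_{k,j}$. Return $q=q_{K,2K}$.

Fix $P\in\cP_\tau$. Say that level $k\ge1$ is \emph{reached} by time $i$ if $\hat q_{k,j}(G_P(a_k))\ge2Ke^{-R_k}$ for some $j\le i$. Level $0$ is reached at time $0$. Whenever level $k$ is reached by time $i$, we have $q_{k,i}(G_P(a_k))\ge e^{-R_k}$; for $k=0$ this holds because $R_0\ge\log N(\cP_\tau,\eta)$.

Say that a block \emph{fails} if the highest level reached before it is below $K$ and the block does not raise that level. Given the earlier blocks, each block fails with probability at most $\delta$. If level $K$ is never reached, at least $K+1$ blocks fail. This has probability at most $\binom{2K}{K+1}\delta^{K+1}\le(4\delta)^K\delta\le\delta/4$.
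\end{proof}

The last step is standard validation.

\begin{lemma}[Validation]\label{lem:valid}
Given $q\in\Delta(\cH)$, $R\ge0$, and $n=\lceil32(\tau+\epsilon)(R+3\beta)/\epsilon^2\rceil$ fresh examples, one can select $\hat h$ with the following property. If $P\in\cP_\tau$ and $q(G_P(\epsilon/2))\ge e^{-R}$, then $\hat h\in G_P(\epsilon)$ with probability at least $1-2\delta/3$.
\end{lemma}

\begin{proof}
Let $b=\log(3/\delta)\le3\beta/2$. Draw $M=\lceil be^R\rceil\le e^{R+b}$ hypotheses independently from $q$, and run ERM on this list. Except with probability $e^{-b}$, the list contains some $g\in G_P(\epsilon/2)$. Condition on such a list.

For a listed $h\notin G_P(\epsilon)$, the variable $X=l(z,h)-l(z,g)\in[-1,1]$ has mean $\mu>\epsilon/2$. Also $\E X^2\le L_P(h)+L_P(g)\le V$, where $V=\mu+2\tau+\epsilon$. Take $\lambda=\mu/(2V)$ and use $e^x\le1+x+x^2$ on $[-1,1]$. This gives
\[
\E e^{-\lambda X}\le\exp\Big(-\frac{\mu^2}{4V}\Big)\le\exp\Big(-\frac{\epsilon^2}{32(\tau+\epsilon)}\Big).
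\]
So the probability that some such $h$ has empirical risk at most that of $g$ is at most $Me^{-R-3\beta}\le e^{-b}$. The two failure probabilities sum to at most $2\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:real} and~\ref{thm:main}]
For the upper bound of Theorem~\ref{thm:main}, apply Lemma~\ref{lem:iterate} with $\eta=\epsilon_K$, so that $A=\epsilon/2$. Then apply Lemma~\ref{lem:valid}. The failure probability is at most $\delta/4+2\delta/3<\delta$, and the sample sizes add up to at most the stated bound.

For the lower bound, take a learner that succeeds with $n=n_\tau(\epsilon,\delta)$ examples, and put $m=4n$. Fix $Q$ and $R\ge\beta$, and let $q$ be the law of its output under $Q^n$. Let $P\in\cP_\tau\cap\cB(Q;R/m,\beta/m)$, with witness $\tilde P$. Let $p$ and $\tilde p$ be the laws of the output under $P^n$ and $\tilde P^n$, and write $G=G_P(\epsilon)$. Then
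\[
\KL(\tilde p\|p)\le\beta/4,\qquad\KL(\tilde p\|q)\le R/4,\qquad\log2\le\beta/4\le R/4 .
\]
Since $p(G^c)\le e^{-\beta}$, \eqref{eq:fano} gives $\tilde p(G^c)\le1/2$. A second use of \eqref{eq:fano} gives $\frac12\log(1/q(G))\le R/2$. As $q$ does not depend on $P$, this proves $m_\tau(\epsilon,\delta)\le4n$. The argument does not use finiteness of $\cH$.

Theorem~\ref{thm:real} consists of the upper bound at $\tau=0$, with $N\le|\cH|$, and the lower bound at noise level $\epsilon$ and accuracy $\epsilon_K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
Let $n=n(\epsilon,1/16)$ and $m=512n$. If $P\in\cP\cap\cB(Q;1/m,1/m)$, then $d_{TV}(P^n,Q^n)\le2\sqrt{n/(2m)}=1/16$. So the output of an optimal learner under $Q^n$ lies in $G_P(\epsilon)$ with probability at least $7/8$. Hence $m^\circ(\epsilon)\le512n$. Together with Theorem~\ref{thm:main}, this gives the first inequality.

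For the second, write $\bar m=\bar m(\epsilon)$ and apply Lemma~\ref{lem:iterate} with $\tau=1$, $K=\Lambda$, $\eta=\epsilon$ and $\delta=1/16$. Here $R+\log16\le1+3\log16+2\log(\Lambda+1)\le11\Lambda$. Next apply Lemma~\ref{lem:round} to $176\Lambda\bar m$ fresh examples, with
\[
a=\tfrac32(\Lambda+1)\epsilon,\quad \eta=\epsilon,\quad r=\gamma=1/\bar m,\quad b=\log16,\quad\theta=\tfrac1{16},\quad u=\tfrac{15}{16},\quad R'=\log\tfrac87 .
\]
Draw $\hat h$ from the output. Its excess risk is at most $(24\Lambda+40)\epsilon\le64\Lambda\epsilon$ with probability at least $\frac{63}{64}(\frac{15}{16})^3\frac78>\frac23$. At most $196\Lambda\bar m$ examples are used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
The lower bound was proved above. Let $\cH^0$ be the finite subset, and mark quantities defined for $\cH^0$ by a superscript $0$. We claim that
\begin{equation}\label{eq:transfer}
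N^0(\cC,4\eta)\le2N(\cC,\eta)\qquad\text{for all }\cC\subseteq\cP .
\end{equation}
Let $\pi$ be a finitely supported prior on $\cC$, and put $E_g=\{P:g\in G_P(\eta)\}$. Averaging over nearly optimal covers shows that $\sup_{g\in\cH}\pi(E_g)\ge1/N(\cC,\eta)$. The supremum is attained, say at $g$, because $\pi(E_g)$ takes finitely many values.

Let $\bar P=\E_\pi[P\mid E_g]\in\cP$, and choose $h\in\cH^0\cap G_{\bar P}(\eta)$. Then $L_{\bar P}(h)\le L_{\bar P}(g)+\eta$, so $\E_\pi[L_P(h)-L_P^\star\mid E_g]\le2\eta$. By Markov's inequality, $h\in G_P(4\eta)\cap\cH^0\subseteq G^0_P(4\eta)$ with $\pi$-probability at least $1/(2N(\cC,\eta))$. The minimax theorem on $\Delta(\cH^0)$ now gives \eqref{eq:transfer}.

For every $\sigma\ge0$ we have $\cP^0_\sigma\subseteq\cP_\sigma\subseteq\cP^0_{\sigma+\eta}$. Suppose that $m=m_\sigma(\eta,\delta)$ is finite, and let $R\ge2\beta$. By \eqref{eq:transfer},
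\[
\log N^0\Big(\cP_\sigma^0\cap\cB\Big(Q;\frac R{2m},\frac{2\beta}{2m}\Big),4\eta\Big)\le\frac R2+\log2\le R .
\]
Thus $m^0_\sigma(4\eta,\delta^2)\le2m_\sigma(\eta,\delta)$. Apply Theorem~\ref{thm:main} to $\cH^0$ with noise level $\tau+\eta$, accuracy $\epsilon/2$ and failure probability $\delta^2$. Since $(\epsilon/2)/(3K+3)=4\eta$ and $\eta+\epsilon/2\le\epsilon$, the stated bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
We use the volume bound: a set of diameter at most $w$ in a $d$-dimensional normed space contains an $(\eta/2)$-net of size at most $(1+4w/\eta)^d$. Take a finite $(\epsilon/8)$-net of the functions $L_P$ in the supremum norm, and a hypothesis with excess risk at most $\epsilon/4$ for each net point. This finite class meets every $G_P(\epsilon/2)$, and passing to it does not increase $d$. After adjusting $C$, we may therefore assume that $\cH$ is finite.

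Put $\sigma=\tau+\epsilon$ and $\cC=\cP_\sigma\cap\cB(Q;r,r)$. Let $\cH'$ be the set of hypotheses that are optimal for some member of $\cC$. If $h$ is optimal for $P'\in\cC$, then $L_{P'}(h)\le\sigma$. For every $P\in\cC$, the triangle inequality in $L^2(\nu)$ and \eqref{eq:hell} give
\[
\big|\sqrt{L_P(h)}-\sqrt{L_{P'}(h)}\big|\le d_H(P,P')\le4\sqrt r .
\]
So the restrictions to $\cH'$ of the functions $L_P$, $P\in\cC$, have diameter at most $w(r)=16\sqrt{\sigma r}+32r$. The minimizers of the points of an $(\eta/2)$-net of these restrictions meet $G_P(\eta)$ for every $P\in\cC$. Taking the uniform distribution on them, and arguing likewise for $\cP$ with diameter $1$, we get
\begin{equation}\label{eq:volume}
\log N(\cC,\eta)\le d\log(1+4w(r)/\eta),\qquad\log N(\cP,\eta)\le d\log(1+4/\eta).
\end{equation}

Let $D=5(d+\beta)$ and $T=\lceil1/\epsilon\rceil$. Start from an optimal cover of $\cP$ at accuracy $a=\epsilon/8$. It gives mass at least $\exp(-2^{T+2}D)$ to each $G_P(a)$. For $j=T,T-1,\dots,1$, apply Lemma~\ref{lem:round} to fresh examples, with the current $a$, with $\theta=1/2$, and with
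\[
R=2^{j+2}D,\quad R'=b=2^jD,\quad r=\gamma=4^j\epsilon^2/\sigma,\quad\eta=2^{-j}\epsilon/8,\quad u=2e^{-2^jD}.
\]
The values of $u$ sum to less than $1/2$, so $a$ never exceeds $2(\epsilon/8+\epsilon/8)=\epsilon/2$. The covering hypothesis follows from \eqref{eq:volume}, because $w(r)\le48\cdot4^j\epsilon$ and $\log(1+1536\cdot8^j)\le5\cdot2^j$ for $j\ge1$. The output mass is $v=\exp(-2^{j+1}D)$, which is what the next round requires.

Round $j$ uses $\lceil10\cdot2^{-j}D\sigma/\epsilon^2\rceil$ examples. The total is at most $10D\sigma/\epsilon^2+T\le(10D+2)\sigma/\epsilon^2$. The failure probabilities sum to at most $\sum_{j\ge1}e^{-2^jD}\le\delta/3$. Lemma~\ref{lem:valid} with $R=4D$ completes the proof.
\end{proof}

\section{Two Credal Sets That Show Sharpness}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(a)]
For $j\in\{0,1\}^s$, let $P_j$ generate the label $y=0$ and the input $x=(A,j_A,\xi)$. Here $A$ is a uniform subset of $\{1,\dots,s\}$, $j_A$ is the restriction of $j$ to $A$, and $\xi$ is an independent Bernoulli$(1/32)$ variable. Let $\cP$ be the convex hull of the $P_j$. Each string $h\in\{0,1\}^s$ defines a classifier that predicts $1$ exactly when $h_A$ differs from the observed restriction. One further classifier, $\bot$, predicts $\xi$. Thus $L_{P_j}(j)=0$, $L_{P_j}(h)\ge1/2$ for strings $h\ne j$, and $L_P(\bot)=1/32$ on $\cP$.

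\emph{Sample size.} For $\epsilon<1/32$ we have $G_{P_j}(\epsilon)=\{j\}$. Let $j$ be uniform and $n\le\log_2s$. The coordinates are missed by all $n$ examples independently, each with probability at least $1/s$. So some coordinate is missed with probability at least $1-1/e$, and the learner then errs with conditional probability at least $1/2$. Hence $n_0(\epsilon,1/16)>\log_2s$.

\emph{Complexity.} Let $m=\lceil256\beta\rceil>700$. Fix $Q$ and $R\ge\beta$, and put $r=R/m$. Let $F$ be the set of strings that are optimal for some member of $\cP\cap\cB(Q;r,\beta/m)$. Using the uniform distribution on $F\cup\{\bot\}$ as a cover, it suffices to show that $\log(|F|+1)\le R$.

If a string $h$ is optimal for $P$, then $L_P(h)\le1/32$, so the mixture $P$ puts weight at least $15/16$ on $P_h$. By Pinsker's inequality, a witness $\tilde P$ for $P$ satisfies $d_{TV}(\tilde P,P)\le1/16$. Thus for each $h\in F$ there is a $\tilde P$ with
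\[
d_{TV}(\tilde P,P_h)\le1/8,\qquad\KL(\tilde P\|Q)\le r .
\]
These inequalities persist when we discard $\xi$ and $y$, which we now do.

If $r<1/32$, then $d_{TV}(P_h,Q)<1/4$ for all $h\in F$. Distinct $P_h$ are at distance at least $1/2$, so $|F|\le1$, and $\log2\le R$ gives the claim.

Suppose that $r\ge1/32$, and put $T=8(r+1)$. Call a point $z$ \emph{likely} if $Q(z)\ge2^{-s}e^{-T}$. The support of $P_h$ has $2^s$ points, so its unlikely points have $Q$-mass at most $e^{-T}$. For $h\in F$, they have $\tilde P$-mass at most $1/8$ by \eqref{eq:fano}, and hence $P_h$-mass at most $1/4$. Let $F_A$ consist of those $h\in F$ for which both $(A,h_A)$ and $(A^c,h_{A^c})$ are likely. For uniform $A$, we get $\E|F_A|\ge|F|/2$.

Let $c_A$ count the likely points with first component $A$, so that $\E c_A\le e^T$. A string is determined by its restrictions to $A$ and $A^c$. Therefore
\[
|F_A|\le\min\{|F|,c_Ac_{A^c}\}\le\sqrt{|F|}\,\frac{c_A+c_{A^c}}2 .
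\]
Taking expectations gives $|F|\le4e^{2T}$. Hence $\log(|F|+1)\le16r+18\le592r\le R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(b)]
Let $\mathcal X$ be the disjoint union of $X_0,\dots,X_s$, with $|X_k|=2^k$. Give mass $4^{-k}$ to each point of $X_k$ for $k\ge1$, and the remaining mass to $X_0$. Let $\cP$ contain all distributions on $\mathcal X\times\{0,1\}$ with this marginal, and let $\cH=\{0,1\}^{\mathcal X}$.

\emph{Complexity.} Let $m=\lceil256/\epsilon^2\rceil$, and fix $Q$ and $R\ge\beta$. Let $k\ge0$ be the largest integer with $2^{k+1}\le R$. If $k\ge s$, then $\log|\cH|\le R$ and there is nothing to prove. Otherwise $U=X_{k+1}\cup\dots\cup X_s$ has mass at most $2^{-k}\le4/R$.

We may assume that $\cC=\cP\cap\cB(Q;R/m,\beta/m)$ contains some $P'$. At most $e^R$ classifiers agree on $U$ with a fixed Bayes classifier of $P'$. For $P\in\cC$, one of them is Bayes optimal for $P$ outside $U$. By the Cauchy--Schwarz inequality and \eqref{eq:hell}, its excess risk is at most
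\[
\sum_{x\in U}\sum_y|P(x,y)-P'(x,y)|\le d_H(P,P')\cdot2\sqrt{4/R}\le16/\sqrt m\le\epsilon .
\]
Thus $\log N(\cC,\epsilon)\le R$.

\emph{Sample size.} We use Assouad's argument. Let $n\ge4^s$, $\epsilon=s/(16\sqrt n)$, and $b_k=2^k/(4\sqrt n)\le1/4$. Choose independent uniform bits $\omega_x$. For $k\ge1$, give $x\in X_k$ the label $\omega_x$ with probability $(1+b_k)/2$. Give $X_0$ a fair label.

Flipping one bit changes the law of the sample by at most $3n4^{-k}b_k^2=3/16$ in KL divergence, and so by less than $1/3$ in total variation. Every learner therefore has $\hat h(x)\ne\omega_x$ with probability at least $1/3$. An error at $x\in X_k$ adds $4^{-k}b_k$ to the excess risk, and these amounts sum to $s/(4\sqrt n)=4\epsilon$. So the excess risk lies in $[0,4\epsilon]$ and has mean at least $4\epsilon/3$. It exceeds $\epsilon$ with probability at least $1/9>1/16$. Hence $n(\epsilon,1/16)>n=s^2/(256\epsilon^2)$.
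\end{proof}

\end{document}
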